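# Cantelli and Value-at-Risk Constrained Policy Optimization Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that tail-risk constrained planning has no exact algorithm, even in a finite, fully observed, discounted Markov decision process with a known model. For every rational discount factor and violation threshold, deciding whether some policy meets the Cantelli constraint is equivalent to deciding that a Turing machine never halts. The same holds for Conditional Value-at-Risk and for the variance of the return. Under the Cantelli constraint, the optimal reward cannot be approximated within any constant factor, even when a strictly feasible policy is supplied. For the Value-at-Risk constraint itself, we classify all real discount factors $\gamma$: strict feasibility is decidable if and only if $1/\gamma$ is a Pisot number. It is therefore decidable at $\gamma=1/2$ and undecidable at $\gamma=0.9$ and $\gamma=0.99$.

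## 1 Introduction

*Reinforcement learning (RL)* rests on a planning problem that can be solved exactly. When a finite discounted model is known, linear programming finds an optimal policy, with or without constraints on expected cost (Altman, 1999). Safety-critical tasks often require a *Value-at-Risk (VaR)* constraint instead, which limits the probability of an excessive cost return.

Tangri & Calliess (2026) compare three ways to impose it: directly, through *Conditional Value-at-Risk (CVaR)*, and through Cantelli's inequality. Their algorithm, Canary, takes the third route, which gives a smooth constraint on two moments. Its updates are local, and so a more basic question remains. Given the model and unlimited time, can any of these three problems be solved? Can one even recognize a feasible setting?

The state is fully observed and the finite-horizon problems are decidable, so one might expect a positive answer. We show that the answer is negative. Our contributions are:

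- We prove that feasibility of the Cantelli constraint is undecidable for every fixed rational discount factor and violation threshold, and determine its exact degree. The result also covers CVaR, variance and mean–variance optimization (Theorem 4.6).
- We show that no algorithm approximates the optimal reward under the Cantelli constraint, even with a strictly feasible policy in hand (Corollary 4.7).
- We determine exactly which real discount factors make strict feasibility of the VaR constraint decidable. For all the others, it is also undecidable whether a feasible VaR constrained problem has positive optimal reward (Theorem 5.1).

The reductions share one mechanism. Variance and CVaR are minima over a real *target* that is common to all trajectories. Discounting magnifies the gap between this target and the accumulated cost, so a finite model can read the target's digits one at a time. We arrange that the early digits of the best target dictate its later digits, and its expansion becomes the run of a machine. The VaR constraint has no free target, so there we let random costs write one.

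## 2 Related Work

**Mean–variance optimization.** The variance of a discounted return was studied by Sobel (1982). Mannor & Tsitsiklis (2011) proved NP-hardness at finite horizon, using low variance to force agreement between trajectories. We use that idea too. For undiscounted non-negative weights, Piribauer et al. (2022) showed that the variance-penalized problem is EXPTIME-hard and lies in NEXPTIME. To our knowledge, decidability of the discounted problem was open.

**Value-at-Risk (VaR) optimization.** White (1993) treats discounted threshold probabilities by adding the remaining budget to the state. The undiscounted problem with non-negative integer costs is hard but decidable (Haase & Kiefer, 2015). With discounting, the general algorithms and learning guarantees allow a margin (Brázdil et al., 2013; Randour et al., 2017; Lu & Yi, 2026). Randour et al. relate exact queries with several constraints to the open target discounted-sum problem (Boker et al., 2015). We prove undecidability with one constraint. The decidable half of our classification adapts the classical finiteness argument for Pisot bases (Berend & Frougny, 1994).

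**Conditional Value-at-Risk (CVaR).** Bäuerle & Ott (2011) combine state augmentation with the variational formula of Rockafellar & Uryasev (2002). Exact algorithms exist for reachability and mean-payoff objectives (Křetínský & Meggendorfer, 2018). For undiscounted signed weights, Piribauer & Baier (2020) give a reduction from the Positivity problem, whose decidability is unknown. Our reduction starts from the halting problem.

**Undecidable planning.** Madani et al. (2003) derive undecidability under partial observation from probabilistic automata (Paz, 1971). We use such automata and their standard closure constructions. Here the policy sees the automaton's state, so we must make it unprofitable to use that information.

## 3 Preliminaries

### 3.1 Constrained Markov Decision Process

A finite *constrained Markov decision process (CMDP)* has finitely many states and actions and an initial state. Each state–action pair has a reward and a finitely supported joint law for the cost and next state. All these data are rational, and costs may be signed. To *stop* is to enter an absorbing state with zero cost. A policy $\pi$ may randomize and use the whole history.

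For a fixed discount factor $\gamma\in(0,1)$, the *cost return* is $C=\sum_{t\ge0}\gamma^tc_t$, with mean $\mu(\pi)$ and variance $\sigma^2(\pi)$. We write $y_t=\sum_{s<t}\gamma^sc_s$ for the accumulated cost and $J(\pi)$ for the expected reward return. Our instances pay rewards only at time $0$, so the reward discount plays no role.

### 3.2 Value-at-Risk Objective

Fix a rational *violation threshold* $\varepsilon\in(0,1)$. Given a rational *cost limit* $\ell$, the VaR optimization problem (OP) is

$$
\boxed{\ \max_\pi J(\pi)\quad\text{s.t.}\quad \mathbb P(C>\ell)\le\varepsilon.\ }\tag{1}
$$

A constraint is *feasible* if some policy satisfies it, and *strictly feasible* if some policy satisfies it with strict inequality.

### 3.3 Safe Approximations

The constraint in OP 1 is implied by $\mathrm{CVaR}_\varepsilon(\pi)\le\ell$, where

$$
\mathrm{CVaR}_\varepsilon(\pi)=\min_{z\in\mathbb R}\mathbb E\,\psi_z(C),\qquad \psi_z(c)=z+\frac{(c-z)^+}{\varepsilon}.\tag{2}
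$$

With $\beta=1/\varepsilon-1$, it is also implied by the constraints of the Cantelli OP,

$$
\boxed{\ \max_\pi J(\pi)\quad\text{s.t.}\quad B(\pi):=\beta\sigma^2(\pi)-[\ell-\mu(\pi)]^2\le0,\quad \mu(\pi)\le\ell.\ }\tag{3}
$$

Together, these two constraints say that $\mu+\sqrt\beta\,\sigma\le\ell$. We reach OP 3 through the mean–variance objective, which satisfies

$$
\sigma^2(\pi)+2\lambda\mu(\pi)=\lambda^2+\min_{z\in\mathbb R}\big[\mathbb E(C-z)^2+2\lambda z\big].\tag{4}
$$

### 3.4 Queue Automata

A *queue automaton* has finitely many control states, including a start state and an absorbing halting state. Its queue holds symbols from $\{-1,1\}$ and has a given initial content. A step removes the front symbol, then changes the state and appends a finite word according to a deterministic table. An empty queue blocks the automaton forever. It *halts* if it enters the halting state.

Queue automata simulate tag systems, and hence Turing machines (Cocke & Minsky, 1964). Halting is therefore complete for the class $\Sigma_1^0$ of recursively enumerable problems. Non-halting is complete for the class $\Pi_1^0$ of their complements.

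## 4 Method

We first encode the run of a queue automaton as an infinite word, then build CMDPs in which playing that word minimizes risk. Proofs are in Appendix A.

### 4.1 A Self-Describing Word

Let $\Gamma=\{-1,0,1\}$ and fix a rational $g\in(0,1/5]$. For $w\in\Gamma^{\mathbb N}$, put $x(w)=\sum_{t\ge0}g^tw_t$. Then $|x(w)|\le5/4$. If $w$ and $w'$ first differ at position $t$, summing the geometric tail gives

$$
\tfrac12g^t\le|x(w)-x(w')|\le\tfrac52g^t.\tag{5}
$$

Given a queue automaton, choose an integer $L\ge5$ that bounds the lengths of the initial content and of every appended word. Set $\delta=g^L\le1/3125$. Each word $w$ determines control states $q_t$ and blocks $O_t$ as follows.

- The state $q_0$ is new, $q_1$ is the start state, and $O_0$ is the initial queue content.
- If $t\ge1$ and $w_t=0$, then $q_{t+1}=q_t$ and $O_t$ is empty.
- If $t\ge1$ and $w_t\ne0$, then $q_{t+1}$ and $O_t$ are the state and appended word that result from removing $w_t$ in state $q_t$.

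Pad every block with zeros to length $L$, and define

$$
Tw=0^L\,O_0\,O_1\,O_2\cdots.
$$

Let $o_t=\sum_{i<L}g^iO_t(i)$, and let $\chi_t$ be the indicator that $q_t$ is the halting state. For $n\in\mathbb N\cup\{\infty\}$, define the following functions of $w$:

$$
x_n=\sum_{t<n}g^tw_t,\qquad f_n=\sum_{t<n}\delta^{t+1}o_t,\qquad h_n=\sum_{t<n}\delta^{t+1}\chi_t.
$$

We omit the subscript when $n=\infty$. In particular, $f(w)=x(Tw)$.

**Lemma 4.1 (Self-description).** *The map $T$ has a unique fixed point $w^*$. The number $h^*=h(w^*)$ is positive if the automaton halts and zero otherwise. For all $w$ and all $n\le\infty$,*

$$
|h_n(w)-h_n(w^*)|\le\tfrac16\,[x_n(w)-f_n(w)]^2.\tag{6}
$$

See Appendix A.1 for a proof.

### 4.2 Scorers

A *scorer* is a finite automaton with a fixed initial state $Z_0$. On reading a letter $a_t\in\Gamma$, it emits a rational output determined by $(Z_t,a_t)$. It then draws $Z_{t+1}$ from a rational distribution determined by the same pair. Its *size* is the largest absolute output. It *generates* the sequence $\phi_t(w)$ of its expected outputs on each fixed word $w$.

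**Lemma 4.2 (Closure).** *The following constructions are effective.*

1. *The sequences $w_t$, $o_t$, $\chi_t$ and $\alpha^t$, for rational $\alpha\in(0,1]$, are generated with sizes at most $1$, $5/4$, $1$ and $1$.*
2. *Rational multiples, sums and products of generated sequences are generated. The size bounds scale, add and multiply.*
3. *If $\phi_t$ has size at most $\zeta$ and $\alpha\in(0,1)$ is rational, then $\sum_{s<t}\alpha^s\phi_s$ is generated with size at most $\zeta/(1-\alpha)$.*

From now on, $\pm$ denotes a sign chosen once for each construction.

**Lemma 4.3 (Halting score).** *For every rational $\zeta>0$, one can compute a rational $\nu>0$ and a scorer of size at most $\zeta$ that generates a sequence $r_t$ with*

$$
\sum_{t<n}g^tr_t(w)=\nu\big[(x_n-f_n)^2\pm h_n\big]\qquad(n\le\infty).\tag{7}
$$

*For $n=\infty$, the minimum over $w$ is $\pm\nu h^*$, attained at $w^*$.*

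Both lemmas are proved in Appendix A.2.

### 4.3 Rounds

Our CMDPs run in *rounds* of $k$ time steps, and inside a construction $t$ counts rounds. In the first step of round $t$, the policy names a letter $a_t\in\Gamma$ and a cost is paid. The other $k-1$ steps are idle and cost nothing. A scorer reads the letters, and its state is part of the CMDP state.

An independent coin selects the outcome of each round. With probability $\kappa$ the round *continues*: the cost is $a_t$ and the next round begins. We call the process $(Z_t,a_t)_{t\ge0}$ in which every coin is set to continue the *spine*, and write $\bar{\mathbb E}$ for expectation along it. Round $t$ is reached with probability $\kappa^t$, and the history then has the law of the spine.

Because the policy observes $Z_t$, its letters need not form a fixed word. To compare it with a fixed word $w$, let

$$
\tau=\min\{t:a_t\ne w_t\}\in\mathbb N\cup\{\infty\}.
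$$

Run a second copy of the scorer on $w$, using the same random seed in each round. The two copies emit the same outputs before round $\tau$. Each construction penalizes the deviation at $\tau$ by more than the policy can gain afterwards.

### 4.4 Mean–Variance Construction

Let $\gamma$ and $\lambda$ be rational. Choose $k$ so that $g=\gamma^k\le1/5$. Run two scorers side by side, with outputs $M_t$ and $S_t$, that generate

$$
m_t=\frac{3\delta}{2}\Big(\frac{3\delta}{g}\Big)^to_t,\qquad
s_t=3\delta\Big(\frac{3\delta}{g^2}\Big)^t\Big[o_t(f_t-x_t)+\tfrac12\delta^{t+1}o_t^2\pm\chi_t\Big].\tag{8}
$$

Lemma 4.2 provides them with $|M_t|\le2\delta$ and $|S_t|\le9\delta$, since $3\delta/g^2<1$ and the bracket has size at most $3$.

Put $v=(1+3|\lambda|)^2+1$. Each round has three outcomes, each of probability $1/3$.

- **Continue.** Pay $a_t$.
- **Track.** Pay $a_t$ and enter a permanent mode in which the policy picks a cost from $\Gamma$ in every later round.
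- **Stop.** Pay a random cost with mean $-a_t/2+M_t+3\lambda\mathbf 1\{t=0\}$ and second moment $(3-g^2)v-a_t^2/2+S_t$, and stop.

This second moment is at least $2v-1$, while the squared mean is at most $v-1$. A rational law with these moments therefore exists. For mean $m$ and variance $V>0$, take the value $m+V$ with probability $1/(1+V)$ and the value $m-1$ otherwise.

**Proposition 4.4 (Optimal mean–variance value).** *In this CMDP, with $\Theta=v+\lambda^2$,*

$$
\min_\pi\big[\sigma^2(\pi)+2\lambda\mu(\pi)\big]=\Theta\pm h^*.
$$

See Appendix A.3 for a proof. The construction is designed so that playing a fixed word $w$ gives the value $\Theta+\frac14[x(w)-x(Tw)]^2\pm h(w)$. Minimizing variance thus solves the equation $w=Tw$.

### 4.5 Cantelli Construction

Take $\lambda=1$, so that $\Theta=18$, and let $X$ be the return of the preceding CMDP. Set $\ell=0$ and $K=(\Theta+\beta-1)/2$. At time $0$, pay $-\beta$ and stop with probability $\varepsilon$. Otherwise pay $-K$ and enter the preceding CMDP with its costs divided by $\gamma$, so that $C=X-K$.

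Every policy then satisfies (Appendix A.4)

$$
B(\pi)=\frac{(1-\varepsilon)^2}{\varepsilon}\big[\operatorname{Var}X+2\,\mathbb EX-\Theta\big],\qquad \mu(\pi)\le-5(1-\varepsilon).\tag{9}
$$

The mean constraint always holds, and the Cantelli constraint tests the sign of $\pm h^*$.

### 4.6 CVaR Construction

Let $\gamma$ be rational, and choose $k$ so that $G=\gamma^k\le1/5$. Use the scorer of Lemma 4.3 with $g=G/3$ and $\zeta=\min(1,\beta)/16$. Denote its output by $R_t$.

To *pay the bracket* $[l,r]$ is to pay $r$ with probability $\varepsilon$, pay $l$ otherwise, and stop. With probability $1/3$ each, a round continues, pays the bracket $[a_t-\frac14,\,a_t+\frac14]$, or pays the bracket $[-2,\,4-2a_t+R_t]$.

**Proposition 4.5 (Optimal CVaR).** *In this CMDP,*

$$
\min_\pi\mathrm{CVaR}_\varepsilon(\pi)=\frac{17}{4(3-G)}\pm\frac{\nu h^*}{3}.
$$

See Appendix A.5 for a proof.

### 4.7 Undecidability of the Safe Approximations

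**Theorem 4.6 (Undecidable feasibility).** *Fix rationals $\gamma,\varepsilon\in(0,1)$ and $\lambda$. Let $\rho$ be any one of*

$$
\mu+\sqrt\beta\,\sigma,\qquad \mathrm{CVaR}_\varepsilon,\qquad \sigma^2+2\lambda\mu.
$$

*Given a finite CMDP and a rational $\ell$, deciding whether some policy has $\rho(\pi)\le\ell$ is $\Pi_1^0$-complete. Deciding whether some policy has $\rho(\pi)<\ell$ is $\Sigma_1^0$-complete.*

See Appendix A.6 for a proof. The case $\lambda=0$ is variance minimization.

Under an expected-cost constraint, a slightly infeasible policy can be repaired at little loss by mixing it with a strictly feasible one. Under the Cantelli constraint, mixing adds variance and this repair can fail.

**Corollary 4.7 (Inapproximable reward).** *Fix rationals $\gamma,\varepsilon,\eta\in(0,1)$. No algorithm distinguishes instances of OP 3 with optimal reward $1$ from those with optimal reward at most $\eta$. This holds even when $0\le J\le1$ and a strictly feasible one-step policy is supplied.*

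See Appendix A.7 for a proof.

## 5 Discount Factor Dependence

We now return to OP 1. What matters about the past is the *budget* $(\ell-y_t)/\gamma^t$. With $b=1/\gamma$, paying a cost $c$ changes a budget $u$ to $b(u-c)$. The budget starts at a given rational number, so the values it can reach depend on the arithmetic of $b$.

A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$. The rational Pisot numbers are $2,3,4,\dots$.

**Theorem 5.1 (VaR dichotomy).** *Fix a real $\gamma\in(0,1)$ and a rational $\varepsilon\in(0,1)$. Write $p^*=\inf_\pi\mathbb P(C>\ell)$.*

1. *If $1/\gamma$ is a Pisot number, then $p^*$ is attained, rational, and exactly computable from the CMDP and $\ell$. Feasibility and strict feasibility of OP 1 are decidable.*
2. *Otherwise, from any queue automaton one can compute a CMDP with $\ell=0$ in which $p^*$ is attained, $p^*<\varepsilon$ if the automaton halts, and $p^*=\varepsilon$ if it does not. Strict feasibility is therefore undecidable. It is also undecidable whether a feasible instance of OP 1 has positive optimal reward.*

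See Appendix B for a proof. The construction for the second part uses the following published result.

**Theorem 5.2 (Feng, 2016).** *For a real $b>1$ and an integer $m\ge1$, the set*

$$
Y_m(b)=\Big\{\sum_{i=0}^ne_ib^i:\ n\ge0,\ e_i\in\{-m,\dots,m\}\Big\}
$$

*is dense in $\mathbb R$ if and only if $b<m+1$ and $b$ is not a Pisot number.*

Suppose $b$ is not Pisot, and fix an integer $m\ge b$. Choose a prime $P$ such that $\theta=1/P$ is not in the ring $\mathbb Z[b]$ (Appendix B.2). Choose $k$ so that $\Lambda=b^k$ satisfies $1/(\Lambda-1)<\theta$. Set

$$
H=2+\theta,\qquad \theta_{-1}=-H,\qquad \theta_0=-\theta,\qquad \theta_1=\theta.
$$

These choices depend only on $\gamma$. Let $\kappa=1/10$, and take the scorer of Lemma 4.3 with $g=\kappa$, $\zeta=1/16$ and the minus sign. The CMDP has three phases.

- **Load.** Pay independent uniform costs from $\{-m,\dots,m\}$. After each payment, leave this phase with probability $1/2$.
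- **Choose.** In one step of zero cost, the policy either *bets* or *passes*. If it bets, $R_t$ is the scorer's output. If it passes, $R_t=0$.
- **Read.** Play rounds that continue with probability $\kappa$. A round that does not continue pays $\theta_{a_t}$ with probability $\frac12+\frac{a_t}4-R_t$, pays $H$ otherwise, and stops.

Loading produces a symmetric budget that can land in any interval. Reading makes it optimal to report the digits of that budget. By symmetry, passing then violates the limit with probability exactly $1/2$. Betting can improve on this if and only if the automaton halts. An initial lottery changes $1/2$ to $\varepsilon$.

## 6 Results

Table 1 collects the classification. The smallest Pisot number is $1.3247\ldots$ (Siegel, 1944), so its last row includes every $\gamma\in[0.755,1)$.

| Constraint | Discount factor | Feasibility | Strict feasibility |
|---|---|---|---|
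| Cantelli | any rational | $\Pi_1^0$-complete | $\Sigma_1^0$-complete |
| CVaR | any rational | $\Pi_1^0$-complete | $\Sigma_1^0$-complete |
| Variance, mean–variance | any rational | $\Pi_1^0$-complete | $\Sigma_1^0$-complete |
| VaR | $1/\gamma$ Pisot | decidable | decidable |
| VaR | any other real | open | undecidable |

*Table 1. Exact planning in finite, fully observed, discounted CMDPs.*

At $\gamma=1/2$, replacing the VaR constraint by either safe approximation turns a decidable feasibility problem into an undecidable one.

*Remark 6.1 (Policies and costs).* Our lower bounds on risk hold for all policies. The policies attaining them depend only on the current state, $y_t$ and $\gamma^t$. The results therefore also hold for Markov policies on Canary's augmented state. For rational $\gamma$, costs can be made non-negative functions of the state. To do so, record each drawn cost in the next state and pay it there, divided by $\gamma$. Then add a constant to all costs and shift the limit accordingly.

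## 7 Conclusion

A finite discounted model can run an arbitrary computation in the digits of its cost return, and variance, CVaR and VaR can all detect the outcome. The Cantelli and CVaR constraints are undecidable at every rational discount factor. Strict feasibility of the VaR constraint is decidable exactly at the reciprocals of Pisot numbers.

**Limitations.** These results concern exact constraint satisfaction over an infinite horizon. The minimal risks in Theorem 4.6 can be approximated to any accuracy (Appendix A.6), so a positive tolerance on their limit restores decidability. We make no claim about finite horizons or about the performance of local methods on typical tasks. For non-Pisot $1/\gamma$, we do not settle the feasibility question $p^*\le\varepsilon$, although both $p^*<\varepsilon$ and $p^*=\varepsilon$ are undecidable. We also do not settle the target discounted-sum problem.

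## A Method Proofs

### A.1 Proof of Lemma 4.1

The block $O_t$ depends only on $w_0,\dots,w_t$ and starts at position $L(t+1)>t$. Each letter of $Tw$ thus depends only on strictly earlier letters of $w$. The equation $w=Tw$ therefore determines one word $w^*$, letter by letter.

Run the construction on $w^*$, and suppose $w^*_0\cdots w^*_t$ has $j$ nonzero letters. We claim that after $j$ steps the automaton is in state $q_{t+1}$, and its queue consists of the nonzero letters of $0^LO_0\cdots O_t$ at positions greater than $t$.

This holds at $t=0$ because $w_0^*=0$. If $w^*_{t+1}=0$, nothing changes. Otherwise $w^*_{t+1}$ is the front of the queue, and processing it performs exactly one step. The claim follows by induction. The front of a nonempty queue is always reached eventually, so every step of the automaton is simulated. Hence $h^*>0$ exactly when it halts.

For (6), the left side vanishes if $w$ and $w^*$ agree before position $n$. Otherwise, let $t<n$ be their first difference. Then $Tw$ agrees with $Tw^*=w^*$ through position $t$, so $w$ and $Tw$ first differ at $t$.

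The numbers $x_n$ and $f_n$ are the values under $x$ of these two words, with zeros substituted from positions $n$ and $L(n+1)$ respectively. Equation (5) gives $|x_n-f_n|\ge g^t/2$. The control states of $w$ and $w^*$ agree through $q_t$, so

$$
|h_n(w)-h_n(w^*)|\le\sum_{s>t}\delta^{s+1}\le2\delta^2g^{2t}\le8\delta^2(x_n-f_n)^2.
$$

Finally, $8\delta^2\le1/6$. ∎

### A.2 Proofs of Lemmas 4.2 and 4.3

The quantities $w_t$, $o_t$ and $\chi_t$ are functions of $(q_t,w_t)$, so a deterministic scorer generates each of them. To generate $\alpha^t$, emit $1$ while a flag is on and $0$ afterwards. The flag starts on and survives each round with probability $\alpha$.

For multiples, scale the output. For sums and products, run independent scorers and add or multiply their outputs.

For partial sums, add a memory cell that starts empty. At the end of each round, an empty cell stores the current output with probability $1-\alpha$. Emit the stored value divided by $1-\alpha$, or zero if the cell is empty. The cell is filled in round $s$ with probability $\alpha^s(1-\alpha)$, independently of the original scorer. The expected output in round $t$ is therefore $\sum_{s<t}\alpha^s\phi_s$. This proves Lemma 4.2.

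For Lemma 4.3, let $e_t=x_t-f_t$. Lemma 4.2 generates the sequence

$$
\big[w_t-\delta(\delta/g)^to_t\big]\big[2e_t+g^tw_t-\delta^{t+1}o_t\big]\pm\delta(\delta/g)^t\chi_t.
$$

Multiplied by $g^t$, this equals $e_{t+1}^2-e_t^2\pm(h_{t+1}-h_t)$. Scaling the scorer by a sufficiently small rational $\nu>0$ and summing gives (7). By (6), $(x-f)^2\pm h\ge\pm h^*$ for every word, and equality holds at $w^*$. ∎

### A.3 Proof of Proposition 4.4

**An identity for every policy.** Fix a policy and a target $z$, and put $d_t=z-\sum_{s<t}g^sa_s$. Condition on the spine through $(Z_t,a_t)$. Let $D_t$ be the conditional expectation of $(C-z)^2$ if round $t$ tracks. If that round stops, the conditional expectation is

$$
d_t^2+g^td_ta_t+g^{2t}\big[(3-g^2)v-a_t^2/2\big]+W_t-6\lambda z\,\mathbf 1\{t=0\},
$$

where

$$
W_t=-2g^td_tM_t+g^{2t}S_t.
$$

Let $\Phi_t=3^{-t}(d_t^2/2+g^{2t}v)$. Since $d_{t+1}=d_t-g^ta_t$, the first three terms above sum to $3^{t+1}(\Phi_t-\Phi_{t+1})$.

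Tracking and stopping in round $t$ each have probability $3^{-t-1}$. All the terms are bounded, and $\Phi_t\to0$. Summing over $t$ gives

$$
\mathbb E(C-z)^2+2\lambda z=v+\frac{z^2}{2}+\bar{\mathbb E}\sum_{t\ge0}3^{-t-1}(D_t+W_t).\tag{10}
$$

**Fixed words.** Write $W_t^w$ for $W_t$ when the letters follow a fixed word $w$. Then $d_t=z-x_t$ is deterministic, and (8) gives

$$
\begin{aligned}
3^{-t-1}\,\bar{\mathbb E}W_t^w
&=-\delta^{t+1}o_t(z-f_t)+\tfrac12\delta^{2t+2}o_t^2\pm\delta^{t+1}\chi_t\\
&=\tfrac12(z-f_{t+1})^2-\tfrac12(z-f_t)^2\pm(h_{t+1}-h_t).
\end{aligned}
$$

Since $f_0=h_0=0$,

$$
\frac{z^2}{2}+\bar{\mathbb E}\sum_{t\ge0}3^{-t-1}W_t^w=\tfrac12[z-f(w)]^2\pm h(w).\tag{11}
$$

Consider the policy that plays $w_t^*$ in every round $t$, including in the tracking mode. For $z=x(w^*)=f(w^*)$, every $D_t$ is zero, so (10) equals $v\pm h^*$.

**The lower bound.** Return to an arbitrary policy and target. The set $x(\Gamma^{\mathbb N})$ is compact, so we may choose $w$ to minimize $d=|z-x(w)|$. Couple the spine with $w$ as in Section 4.3. Every tracking return has the form $x(w')$, so $D_t\ge d^2$ for all $t$.

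We claim that, on every path,

$$
W_t+\tfrac12D_t\ge W_t^w\qquad\text{for all }t.\tag{12}
$$

For $t<\tau$, we have $W_t=W_t^w$. For $t\ge\tau$, put $\Delta=\max(d,g^\tau/4)$.

A return that tracks from round $t$ equals $x(w')$ for a word $w'$ that first differs from $w$ at $\tau$. By (5), this return is at least $g^\tau/2$ from $x(w)$. It is also no closer to $z$ than $x(w)$ is. Its distance from $z$ is therefore at least $\Delta$, and so $D_t\ge\Delta^2$.

In both coupled runs, (5) gives $|d_t|\le d+\frac52g^\tau\le11\Delta$. Also $g^t\le4\Delta$. Consequently,

$$
|W_t|,\ |W_t^w|\le2(4\Delta)(11\Delta)(2\delta)+(4\Delta)^2(9\delta)=320\,\delta\Delta^2.
$$

Since $640\delta\le1/2$, this proves (12).

Substitute (12) into (10), and use (11) and $\sum_t3^{-t-1}=1/2$:

$$
\begin{aligned}
\mathbb E(C-z)^2+2\lambda z
&\ge v+\tfrac12[z-f(w)]^2+\tfrac14[z-x(w)]^2\pm h(w)\\
&\ge v+\tfrac16[x(w)-f(w)]^2\pm h(w)\\
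&\ge v\pm h^*.
\end{aligned}
$$

The second line minimizes the quadratic in $z$, and the third uses (6). The minimum over policies and targets is therefore $v\pm h^*$. Equation (4) completes the proof. ∎

### A.4 Derivation of Equation 9

With $\ell=0$, we have $B=\beta\,\mathbb EC^2-\mu^2/\varepsilon$. Write $X'=X-K$. Since $\varepsilon\beta=1-\varepsilon$,

$$
\mu=(1-\varepsilon)(\mathbb EX'-1),\qquad \mathbb EC^2=(1-\varepsilon)(\beta+\mathbb EX'^2).
$$

Therefore

$$
B=\frac{(1-\varepsilon)^2}{\varepsilon}\big[\operatorname{Var}X+2\,\mathbb EX-2K+\beta-1\big],
$$

which is the first claim by the choice of $K$.

A tracking return is at most $5/4$. Given a stop in round $0$, the mean of $X$ is at most $4$. Given a later stop, it is at most $5/4+1$. Thus $\mathbb EX\le4$. Since $K+1>9$, we obtain $\mu\le-5(1-\varepsilon)$. ∎

### A.5 Proof of Proposition 4.5

If $c$ is the cost of the bracket $[l,r]$, then for every real $u$,

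$$
\mathbb E\,\psi_u(c)=r+(u-r)^++\beta(l-u)^+.
$$

Call the sum of the last two terms the bracket's *penalty*. It vanishes on $[l,r]$ and is at least $\min(1,\beta)$ times the distance from $u$ to $[l,r]$.

Fix a policy and a target $z$. Put $u_0=z$ and $u_{t+1}=(u_t-a_t)/G$. If round $t$ stops with cost $c$, then

$$
\psi_z(C)=\sum_{s<t}G^sa_s+G^t\psi_{u_t}(c).
$$

Let $P_t\ge0$ be the sum of the two penalties at $u_t$. The continuation cost and the two upper endpoints add up to $17/4+R_t$. Recalling that $g=G/3$, we obtain

$$
\mathbb E\,\psi_z(C)=\frac{17}{4(3-G)}+\frac13\,\bar{\mathbb E}\sum_{t\ge0}g^t(R_t+P_t).\tag{13}
$$

Let $w$ be the word obtained from $z$ by always naming a letter nearest to $u_t$, with a fixed rule for ties. Couple the spine with $w$. At a finite deviation time, $|u_\tau-a_\tau|\ge1/2$. The narrow bracket then gives $P_\tau\ge\min(1,\beta)/4=4\zeta$.

From round $\tau$ onwards, the weighted outputs of the two scorers differ in total by at most $2\zeta g^\tau/(1-g)\le4\zeta g^\tau$. Hence

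$$
\bar{\mathbb E}\sum_tg^t(R_t+P_t)\ge\sum_tg^tr_t(w)\ge\pm\nu h^*.
$$

For equality, play $w^*$ and take $z=\sum_tG^tw_t^*$. Then $|u_t-w_t^*|\le G/(1-G)\le1/4$ and $|u_t|\le5/4$. Both brackets contain $u_t$, so every penalty vanishes. The result follows from (2) and (13). ∎

### A.6 Proof of Theorem 4.6

**Hardness.** For mean–variance, use Proposition 4.4 with $\ell=\Theta$. For CVaR, use Proposition 4.5 with $\ell=17/(4(3-G))$. For Cantelli, use Section 4.5 with $\ell=0$. There $\mu<0$, so $\mu+\sqrt\beta\sigma$ has the same sign as $B$. By (9), the minimum of $B$ is $\pm(1-\varepsilon)^2h^*/\varepsilon$.

With the plus sign, each instance is feasible exactly when $h^*=0$, that is, when the automaton does not halt. With the minus sign, it is strictly feasible exactly when the automaton halts. All the instances are computable from the automaton.

**Membership.** A policy assigns an action distribution to each of countably many finite histories, so the policy space is compact in the product topology. Let $c_{\max}$ bound the absolute costs, and put $C_{\max}=c_{\max}/(1-\gamma)$.

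Replacing $C$ by $y_n$ changes it by at most $\gamma^nC_{\max}$ on every trajectory. The mean, standard deviation and CVaR change by at most the same amount, and the variance by at most $2\gamma^nC_{\max}^2$.

The risk of $y_n$ is a continuous semialgebraic function of finitely many action probabilities. Its minimum can be computed to any precision by the decision procedure for real closed fields. By uniform convergence, $\rho$ is continuous, its minimum $\rho^*$ is attained, and $\rho^*$ can be computed to any precision.

Both $\rho^*<\ell$ and $\rho^*>\ell$ are therefore semidecidable. These are strict feasibility and infeasibility, respectively. ∎

### A.7 Proof of Corollary 4.7

Let $N=\eta(1-\varepsilon)$ and $\ell=0$. Offer two initial actions. The first earns reward $0$, pays $-N$ and stops, which is strictly feasible. The second earns reward $1$, costs nothing, and enters the plus-sign CMDP of Section 4.5 with its costs divided by $\gamma$.

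If the automaton does not halt, the second action has a feasible continuation, so the optimal reward is $1$.

Suppose it halts. Consider a feasible policy that takes the second action with probability $p>0$, so that $J=p$. Let $B_1$ and $\mu_1$ be the values of $B$ and $\mu$ conditional on that action. Proposition 4.4 and (9) give $B_1>0$ and $|\mu_1+N|\ge4(1-\varepsilon)$. From $B=\beta\,\mathbb EC^2-\mu^2/\varepsilon$,

$$
0\ge B=pB_1+(1-p)\Big[\frac{p(\mu_1+N)^2}{\varepsilon}-N^2\Big].
$$

The bracket must be negative. Hence $p\le\varepsilon\eta^2/16\le\eta$. ∎

## B Proof of Theorem 5.1

### B.1 Pisot Discount Factors

Scale the costs and $\ell$ to be integers. The budget $u_t=(\ell-y_t)/\gamma^t$ satisfies $u_0=\ell$ and $u_{t+1}=b(u_t-c_t)$, so it is an algebraic integer in $\mathbb Q(b)$.

Define $c_{\max}$ and $C_{\max}$ as in Appendix A.6. If $u_t>C_{\max}$, then $C<\ell$ on every continuation. If $u_t<-C_{\max}$, then $C>\ell$ on every continuation. Conversely, $C>\ell$ forces $u_t\to-\infty$. A violation therefore occurs exactly when the budget falls below $-C_{\max}$.

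For any other conjugate $b'$ of $b$, the conjugate budgets obey the same recursion with $|b'|<1$. Their moduli are at most $|\ell|+c_{\max}/(1-|b'|)$. A number field contains only finitely many algebraic integers whose conjugates all lie within a given bound. Hence only finitely many budgets in $[-C_{\max},C_{\max}]$ are reachable.

Enumerate the reachable state–budget pairs in this range with exact algebraic arithmetic. Add two absorbing states for leaving the range above and below. The result is a finite MDP with rational transition probabilities, in which $p^*$ is a minimal reachability probability. Such a probability is attained and is the value of a rational linear program (Baier & Katoen, 2008, Section 10.6). ∎

### B.2 All Other Discount Factors

**Choice of $\theta$.** If $b$ is transcendental, the rational elements of $\mathbb Z[b]$ are integers, and any prime $P$ works. If $b$ is algebraic, choose an integer $N\ge1$ such that $Nb$ is an algebraic integer. Every rational element of $\mathbb Z[b]$ then has a denominator dividing a power of $N$, so any prime $P\nmid N$ works.

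In both cases $\theta\le1/2$ and $\Lambda>3$. None of $\theta,-\theta,H,-H$ lies in $\mathbb Z[b]$.

**Loading.** Let $U$ be the budget when reading begins. Its law is symmetric and does not depend on the policy. The values it takes with positive probability are exactly those in $b^2Y_m(b)$. By Theorem 5.2, every nonempty open interval has positive probability.

During reading, the budgets satisfy $u_0=U$ and $u_{t+1}=\Lambda(u_t-a_t)$. They stay in $\mathbb Z[b]$, so they never equal a stopping cost or its negative. Call the event $C\le0$ a *success*. A stop in round $t$ succeeds exactly when its cost is less than $u_t$.

**Honest play is optimal.** Define

$$
d(u)=\begin{cases}-1,&u<-\theta,\\ 0,&|u|<\theta,\\ 1,&u>\theta.\end{cases}
$$

*Honest play* names $a_t=d(u_t)$. Let $w=w(U)$ be the resulting word. Let $n=n(U)\le\infty$ be the first round in which the honest budget satisfies $|u_t|>H$.

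Once $|u_t|>H$, the budget keeps its sign and stays outside $[-H,H]$ whatever letters follow, because $\Lambda(|u_t|-1)>|u_t|$. Every later stop then succeeds if the budget is positive and fails if it is negative.

Condition on the loading history and on the choice to bet or pass. The success probability is $(1-\kappa)\bar{\mathbb E}\sum_t\kappa^tp_t$, where $p_t\in[0,1]$ is the conditional success probability of a stop in round $t$. For $|u_t|<H$,

$$
p_t=\Big(\frac12+\frac{a_t}{4}-R_t\Big)\mathbf 1\{a_t\le d(u_t)\}.
$$

Couple an arbitrary policy with honest play. If $\tau\ge n$, the two sums agree. Suppose $\tau<n$. Naming too small a letter lowers $p_\tau$ by at least $1/4-2\zeta=1/8$. Naming too large a letter lowers it by at least $1/4-\zeta$. The sum thus loses at least $\kappa^\tau/8$ in round $\tau$, and regains at most $\sum_{t>\tau}\kappa^t=\kappa^\tau/9$ afterwards. Honest play is therefore optimal after either choice.

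**The value of passing.** Let $\phi(u)=\frac12+\frac{d(u)}4$ for $|u|<H$, and $\phi(u)=\mathbf 1\{u>0\}$ for $|u|>H$. Passing and playing honestly succeeds with probability

$$
F(U)=(1-\kappa)\sum_{t\ge0}\kappa^t\phi(u_t).
$$

On $\mathbb Z[b]$, the map $u\mapsto\Lambda(u-d(u))$ is odd and $\phi(u)+\phi(-u)=1$. Thus $F(U)+F(-U)=1$, and symmetry gives $\mathbb EF(U)=1/2$.

**The value of betting.** Betting changes the honest success probability by $-(1-\kappa)\sum_{t<n}\kappa^tr_t(w)$. The policy knows $U$ when it chooses, so it can bet exactly when this change is positive. By (7), the minimal violation probability is attained and equals

$$
\frac12-(1-\kappa)\,\nu\;\mathbb E\Big[\big(h_n(w)-[x_n(w)-f_n(w)]^2\big)^+\Big],\tag{14}
$$

where $w=w(U)$ and $n=n(U)$.

If the automaton does not halt, then $h_n(w^*)=0$ for every $n$. By (6), the expectation in (14) is zero.

Suppose it halts, and put $u_t^*=\sum_{i\ge0}\Lambda^{-i}w^*_{t+i}$. Then

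$$
|u_t^*-w_t^*|\le\frac1{\Lambda-1}<\theta\le\frac12.
$$

So $d(u_t^*)=w_t^*$ and $|u_t^*|<H$, and $(u_t^*)$ is an honest orbit that avoids the discontinuities of $d$. For each $j$, all $U$ in some open interval around $u_0^*$ therefore have $n(U)\ge j$ and share their first $j$ letters with $w^*$. For these $U$,

$$
\sum_{t<n}\kappa^tr_t(w)\le-\nu h^*+\frac{2\zeta\kappa^j}{1-\kappa}.
$$

The right side is negative for large $j$. The interval has positive probability, so (14) is strictly less than $1/2$.

**General thresholds.** Let $\alpha=\min(\varepsilon,1-\varepsilon)$, and prepend one random step. With probability $\alpha$, enter the construction at zero cost. With probability $\varepsilon-\alpha/2$, pay $1$ and stop. With the remaining probability, pay $-1$ and stop. The delay does not change the sign of the return. Now $p^*=\varepsilon$ if the automaton does not halt, and $p^*<\varepsilon$ if it does.

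**Optimal reward.** Finally, prepend a choice between entering this CMDP with reward $0$, and stopping with reward $1$ and cost $1$. The resulting instance of OP 1 is always feasible. The least violation probability compatible with reward $p$ is $p+(1-p)p^*$. This is at most $\varepsilon$ for some $p>0$ exactly when $p^*<\varepsilon$. The optimal reward is therefore positive if and only if the automaton halts. ∎
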